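\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\KL{\mathrm{KL}}
\def\Gold{\mathsf{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{\textbf{TallySign: The Communication Complexity of Non-smooth Non-convex Optimization Is $\widetilde\Theta(d\,\delta^{-1}\epsilon^{-3/2})$ Bits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-based optimizers appeal to distributed training because they send one bit per coordinate per step. On non-smooth non-convex objectives, StoSignSGD and related methods find a $(\delta,\epsilon)$-Goldstein stationary point in $O(\delta^{-1}\epsilon^{-3})$ steps, which amounts to $O(d\delta^{-1}\epsilon^{-3})$ bits. This number of steps is optimal, but we show that the number of bits is far from optimal. We propose \textbf{TallySign}, in which workers add up stochastic signs locally and transmit only the tally. It needs $\widetilde O(d\delta^{-1}\epsilon^{-3/2})$ bits per worker, in both the Euclidean and the $\ell_{1,\infty}$ geometry, with no smoothness or similarity assumption. We then prove a matching lower bound in the Euclidean geometry. In high dimension, every randomized protocol for two workers needs $\widetilde\Omega(d\delta^{-1}\epsilon^{-3/2})$ bits, even with complete knowledge of the local functions, unlimited computation and unlimited interaction. The two bounds also agree in the Lipschitz constant and the initial gap.
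\end{abstract}

\section{Introduction}

Large models are trained on many machines, and the links between those machines are often the scarcest resource. SignSGD \cite{signsgd} responds by sending one bit per coordinate. It can fail on non-smooth objectives \cite{ef}, and Yu et al.\ \cite{stosign} repair it with an unbiased stochastic sign. For an $L$-Lipschitz non-convex objective with initial gap $\Delta$, their StoSignSGD finds a $(\delta,\epsilon)$-Goldstein stationary point in $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ steps.

This appears to leave no room for improvement. In the Euclidean setting the step count is optimal for stochastic gradients \cite{o2nc}. Kornowski \cite{kornowski} showed that it stays optimal, for zero-respecting methods, when gradients are exact. Sending function values instead of gradients gives the same total, since the best zeroth-order methods use $O(d\delta^{-1}\epsilon^{-3})$ scalars \cite{zeroth}. However, these results count oracle calls. They do not answer the question that motivates sign-based methods: \emph{how many bits must be communicated?}

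We answer it up to logarithmic factors. Write $\kappa=L/\epsilon$. A stationary point is reached after about $\Delta/(\delta\epsilon)$ descent moves. Existing dimension-free methods spend $\kappa^2$ bits per coordinate on each move. The true price is $\sqrt\kappa$. Our contributions are the following.
\begin{itemize}
\item We design TallySign, which uses $\widetilde O(d\,\Delta\sqrt L\,\delta^{-1}\epsilon^{-3/2})$ bits per worker. It needs only stochastic gradients and polynomial computation (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for two workers in the Euclidean geometry. It places no restriction on the form of the messages (Theorem~\ref{thm:lower}).
\item As the main tool, we show that $sd$ bits of arbitrary communication reach only depth $O(s)$ in the Krylov sequence of a product of two random rotations, even after a much longer preprocessing phase (Lemma~\ref{lem:depth}).
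\end{itemize}
Appendix~\ref{app:related} reviews earlier work and the origins of our techniques.

\section{Our Algorithm and Theoretical Results}

\subsection{Preliminaries}

\paragraph{Notations.} The letters $c,C$ denote positive absolute constants, and $[N]=\{1,\dots,N\}$. Tildes hide powers of $\log(n\kappa)$, where $n$ is the number of workers. They never hide a function of $d$.

\paragraph{Problem setup and assumptions.} We minimize $f=\frac1n\sum_{j=1}^nf_j$ over $\R^d$. Worker $j$ holds the Lipschitz function $f_j$ and can sample unbiased stochastic gradients $g$ of it at points of differentiability. The workers exchange bits through a server and share a random string.

\begin{ass}[Bounded gap]\label{ass:gap} $f(0)-\inf f\le\Delta$.\end{ass}
\begin{ass}[Euclidean Lipschitzness]\label{ass:euc} $\norm g_2\le L$ almost surely. In this case $\norm\cdot=\norm\cdot_*=\norm\cdot_2$.\end{ass}
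\begin{ass}[Coordinate-wise Lipschitzness]\label{ass:coord} $|g_i|\le L_i$ almost surely, where $L_i>0$ and $L=\sum_iL_i$. In this case $\norm\cdot=\norm\cdot_\infty$ and $\norm\cdot_*=\norm\cdot_1$.\end{ass}

\begin{defn}[Goldstein stationary point \cite{zhang}]\label{def:gold}
Let $\partial_\delta f(x)$ be the closed convex hull of the Clarke subgradients at points $y$ with $\norm{y-x}\le\delta$. The point $x$ is $(\delta,\epsilon)$-stationary if $\Gold(x):=\min_{g\in\partial_\delta f(x)}\norm g_*\le\epsilon$.
\end{defn}

The variant in \cite{o2nc,stosign} also asks that $x$ be the mean of the points used. Our upper bound is for the standard definition above. Our lower bound holds for both.

\subsection{Tallying Stochastic Signs}

We use the stochastic sign $\mathcal S_G(z)=\operatorname{sign}(z+G\nu)$ of \cite{stosign}, with $\nu$ uniform on $[-1,1]$. Its mean is $z/G$ clipped to $[-1,1]$. The geometry determines a smoothing noise $\xi$, a probe direction $w$, a scale $G$ and a factor $\ell$:
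\begin{center}
\begin{tabular}{lllll}
\hline
& $\xi$ & $w$ & $G$ & $\ell$\\\hline
Assumption~\ref{ass:euc} & $N(0,r^2I/d)$ & uniform on $\{\pm1/d\}^d$ & $\ell L/d$ & $\sqrt{40\log\kappa}$\\
Assumption~\ref{ass:coord} & uniform on $[-r,r]^d$ & $e_i$, with $i$ uniform & $L_i$ & $1$\\\hline
\end{tabular}
\end{center}

\begin{algorithm}[h]
\caption{TallySign}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} radius $r$ and integers $K,T$. Set $x_1=0$.
\FOR{epoch $e=1$ \textbf{to} $K$}
\STATE Set $y\leftarrow x_e$ and $u\leftarrow0$.
\FOR{$t=1$ \textbf{to} $dT$}
\STATE Draw $s\sim\mathrm{Exp}(1)$ and $(w,G)$ from the shared string.
\STATE \emph{Drift:} $y\leftarrow y+\frac r{dT}\,s\,u$.
\STATE Each worker samples $\lceil T^3/n\rceil$ gradients $g$, each at $y+\xi$ with a fresh $\xi$, and sends the sum of the signs $\mathcal S_G(\ip gw)$.
\STATE The server broadcasts the average $\bar S$ of all the signs.
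\STATE Set $u^+=u-\frac T4\bar Sw$. Under Assumption~\ref{ass:coord}, clip $u^+$ to $[-1,1]^d$.
\STATE \emph{Correction:} $y\leftarrow y+\frac rT(u^+-u)$, then $u\leftarrow u^+$.
\STATE Under Assumption~\ref{ass:euc}, end the epoch if $\norm u_2\ge9$.
\ENDFOR
\STATE Set $x_{e+1}=y$.
\ENDFOR
\STATE \textbf{Output:} $x_e$ for a uniformly random $e\in[K]$.
\end{algorithmic}
\end{algorithm}

Two observations drive Algorithm~\ref{alg}. First, Euclidean smoothing at radius $r$ leaves curvature as large as $\sqrt d\,L/r$ in the worst direction, but only about $L/r$ in a random direction. Probing one direction costs few bits, so the average curvature governs communication.

Second, the vector $u$ is an online learner of the update direction, as in \cite{o2nc,stosign}. The correction moves $y$ along the direction just probed. The resulting decrease in the objective pays for the quadratic term in the learner's regret. An epoch therefore needs only about $\sqrt\kappa$ probes per coordinate.

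\subsection{Upper Bound Theory}

\begin{thm}\label{thm:upper}
Let $\kappa\ge10$ and $\delta\le\Delta/L$. Suppose Assumption~\ref{ass:gap} holds, together with either Assumption~\ref{ass:coord}, or Assumption~\ref{ass:euc} and $d\ge\log\kappa$. Set
\[
r=\frac\delta{30},\qquad T=\big\lceil10\sqrt{\ell\kappa}\big\rceil,\qquad K=\Big\lceil\frac{20(\Delta+Lr)}{r\epsilon}\Big\rceil .
\]
Then Algorithm~\ref{alg} outputs a $(\delta,\epsilon)$-stationary point with probability at least $9/10$. Each worker sends and receives
\[
O\Big(d\,\frac{\Delta}{\delta\epsilon}\sqrt{\ell\kappa}\,\log(n\kappa)\Big)=\widetilde O\Big(\frac{d\,\Delta\sqrt L}{\delta\,\epsilon^{3/2}}\Big)\quad\text{bits.}
\]
\end{thm}

Compared with one bit per coordinate for $\Delta L^2\delta^{-1}\epsilon^{-3}$ steps, this saves a factor $\kappa^{3/2}$, up to logarithms. The proof is in Appendix~\ref{app:upper}.

\begin{remark}
The saving concerns bits only. TallySign uses up to $KdT$ short rounds. For $n\le T^3$ it evaluates $\widetilde O(d\Delta L^2\delta^{-1}\epsilon^{-3})$ directional derivatives. This matches the number of gradient entries used by StoSignSGD, but the derivatives are taken at different points.
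\end{remark}

\subsection{Lower Bound Theory}

We now let each worker know its entire function and compute without limit.

\begin{thm}\label{thm:lower}
Let $\kappa\ge C$ and $C\log^{24}\kappa\le\Delta/(\delta\epsilon)\le\kappa^2$. There is $d_0=d_0(\kappa)$ such that the following holds for every $d\ge d_0$, in the Euclidean geometry. Suppose a randomized protocol for two workers finds a $(\delta,\epsilon)$-stationary point with probability at least $1/2$, for all $L$-Lipschitz $f_1,f_2$ that satisfy Assumption~\ref{ass:gap}. Then in the worst case it communicates at least
\[
\frac{c\,d\,\Delta\sqrt L}{\delta\,\epsilon^{3/2}\log^{25}\kappa}\quad\text{bits.}
\]
This holds even if only one worker has to know the output.
\end{thm}

\begin{cor}
Fix $\Delta$, $L$ and $\delta\le\Delta/L$. For all small $\epsilon$ and all $d\ge d_0(\kappa)$, the communication complexity of Euclidean $(\delta,\epsilon)$-stationarity for two workers is $\widetilde\Theta(d\,\Delta\sqrt L\,\delta^{-1}\epsilon^{-3/2})$.
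\end{cor}

The hard objective forces the workers to solve about $\Delta/(\delta\epsilon)$ linear systems in sequence. All share one matrix of condition number about $\kappa$, which is split between the workers. The solution of each system unlocks the right-hand side of the next. Lemma~\ref{lem:depth} shows that every new right-hand side costs $\widetilde\Omega(d\sqrt\kappa)$ fresh bits, despite everything said earlier about the matrix. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

The optimal number of gradient steps does not determine the optimal amount of communication. For non-smooth non-convex objectives, the first scales as $\epsilon^{-3}$ and the second as $\epsilon^{-3/2}$. Our lower bound is Euclidean, concerns two workers, and needs a very large dimension. A matching bound under Assumption~\ref{ass:coord}, the best dependence on $n$, and the trade-off between bits and rounds remain open. We have not evaluated TallySign empirically.

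\appendix
\section{Related Work}\label{app:related}

\paragraph{Distributed non-smooth optimization.} Wan et al.\ \cite{wan} obtain $\widetilde O(\delta^{-1}\epsilon^{-3})$ rounds of vector communication on a fixed network, and Yang et al.\ \cite{yang} study online learning with compression. Local smoothing is known to reduce rounds for convex problems \cite{scaman}. For smooth problems, shared random projections give costs governed by the trace of the Hessian \cite{core}. Our drift and correction are related to accelerated coordinate descent \cite{nesterov}, its continuized form \cite{even}, and restarted acceleration \cite{lilin}. The exponential scaling is from \cite{scaling}.

\paragraph{Communication lower bounds.} Bounds for unrestricted protocols go back to Tsitsiklis and Luo \cite{tl}; see also \cite{dks,ka}. They concern convex or linear problems. Other bounds restrict the local operations \cite{as} or assume a quantized gradient oracle \cite{kim}. Our construction borrows four ideas:
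\begin{itemize}
\item a stiff quadratic combined with a mild non-convex term \cite{carmon};
\item auxiliary variables in which players report their inputs \cite{bdn};
\item the difficulty of noticing one planted coordinate \cite{bjks};
\item announcements that restore pseudorandomness, as in lifting theorems \cite{gpw}.
\end{itemize}

\section{Analysis for TallySign}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $F(y)=\E f(y+\xi)$. It suffices to prove the following lemma.

\begin{lem}\label{lem:epoch}
An epoch started at $x$ ends at a point $x^+$ with
\[\E F(x^+)\le F(x)-r\min\{\Gold(x),\epsilon\}+r\epsilon/20.\]
\end{lem}

Indeed, $F(0)-\inf F\le\Delta+Lr$. Summing over the epochs gives $\frac1K\sum_e\E\min\{\Gold(x_e),\epsilon\}\le\epsilon/10$, so the output fails with probability at most $1/10$. There are at most $KdT$ steps. In each, a worker sends and receives one integer of magnitude at most $T^3+n$. This proves the theorem.

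\subsection{Proof of Lemma~\ref{lem:epoch}}

By separation, there is $u^*$ with $\norm{u^*}\le1$ and $\ip g{u^*}\le-\Gold(x)$ for all $g\in\partial_\delta f(x)$.

Define $[v,v']=\ell L\ip v{v'}$ under Assumption~\ref{ass:euc}, and $[v,v']=\sum_iL_iv_iv_i'$ under Assumption~\ref{ass:coord}. Write $|v|^2=[v,v]$. In both cases, for all fixed vectors $g$ and $v$,
\begin{equation}\label{eq:probe}
|w|^2=G,\qquad \E G=\frac{\ell L}d,\qquad |u^*|^2\le\ell L,\qquad \E\frac{\ip gw[w,v]}G=\frac{\ip gv}d .
\end{equation}
Also $\epsilon/121\le\ell L/T^2\le\epsilon/100$. Put $h=r/(dT)$ and
\[\Phi=F(y)+\frac{2r}{T^2}|u-u^*|^2 .\]

\paragraph{Drift.} From now on $y$ is the point just after a drift. Integration by parts in $s$ shows that the drift changes $F$ by $h\,\E\ip{\nabla F(y)}u$ in expectation.

\paragraph{Curvature along the probe.} Let $\phi(t)=F(y+tw)$ and $\gamma=\phi'(0)$. We claim that for $|t|\le r/4$,
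\begin{equation}\label{eq:curv}
\phi(t)\le\phi(0)+\gamma t+Gt^2/r+r\mathcal E/16,\qquad\text{where }\E_w\mathcal E\le2\kappa^{-10}L/d .
\end{equation}
Under Assumption~\ref{ass:coord}, $\phi'$ is an average of difference quotients of width $2r$. It is therefore $(L_i/r)$-Lipschitz, and we take $\mathcal E=0$.

Under Assumption~\ref{ass:euc}, let $X=\ip{\nabla f(y+\xi)}w$ and $\tau=t/r$. Let $Z$ be the standardized component of $\xi$ along $w$. Then $\phi'(t)=\E_\xi[Xe^{\tau Z-\tau^2/2}]$. By Cauchy--Schwarz,
\[
|\phi''(t)|\le\frac1r\sqrt{\E_\xi X^2}\sqrt{(1+\tau^2)e^{\tau^2}}\le\frac2r(G+\mathcal E),\qquad \mathcal E^2:=\E_\xi(|X|-G)_+^2 .
\]
For a fixed $g$ with $\norm g_2\le L$, Hoeffding's inequality gives
\[\E_w(|\ip gw|-G)_+^2\le4(L/d)^2e^{-\ell^2/2}=4\kappa^{-20}(L/d)^2.\]
This proves \eqref{eq:curv}.

Let $\hat\gamma=G\bar S$. Given $w$, its variance is at most $G^2/T^3$. Its bias is zero under Assumption~\ref{ass:coord}. Under Assumption~\ref{ass:euc}, the last display bounds the mean square of the bias by $4\kappa^{-20}(L/d)^2$.

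\paragraph{Correction.} Write $u^+=u+\alpha w$ and $\alpha^*=[w,u^*-u]/G$. Either $\alpha=-T\hat\gamma/(4G)$, or $\alpha$ is the projection of this number onto an interval containing $0$ and $\alpha^*$. Hence $|\alpha|\le T/4$ and $(4G\alpha/T+\hat\gamma)(\alpha-\alpha^*)\le0$. The second inequality rearranges to
\[
\frac2T\big(|u^+-u^*|^2-|u-u^*|^2\big)\le\hat\gamma(\alpha^*-\alpha)-\frac{2G}T\alpha^2 .
\]
Combine this with \eqref{eq:curv} at $t=r\alpha/T$. The correction changes $\Phi$ by at most
\[
\frac rT\Big[\hat\gamma\alpha^*+(\gamma-\hat\gamma)\alpha-\frac GT\alpha^2\Big]+\frac{r\mathcal E}{16}
\le\frac rT\Big[\hat\gamma\alpha^*+\frac T{4G}(\gamma-\hat\gamma)^2\Big]+\frac{r\mathcal E}{16}.
\]
We take expectations term by term.
\begin{itemize}
\item By \eqref{eq:probe}, $\frac rT\E[\gamma\alpha^*]=h\ip{\nabla F(y)}{u^*-u}$.
\item The variance of $\hat\gamma$ contributes at most $h\ell L/(4T^2)\le h\epsilon/400$.
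\item In the Euclidean case $\E(\alpha^*)^2=\norm{u^*-u}_2^2\le100$. So the bias and $\mathcal E$ contribute at most $hL\kappa^{-10}(20+T)\le h\epsilon/1000$.
\end{itemize}
Adding the drift, one full step changes $\Phi$ in expectation by at most
\begin{equation}\label{eq:step}
h\,\E\ip{\nabla F(y)}{u^*}+h\epsilon/250 .
\end{equation}

\paragraph{Summation.} The $dT$ exponential variables sum to at most $2dT$, except with probability $e^{-0.3dT}$. The corrections telescope. On this event every query center therefore satisfies $\norm{y-x}\le18r+9r/T\le19r$.

Moreover $\Pr(\norm\xi>11r)\le\kappa^{-50}$. At such a center, $\ip{\nabla F(y)}{u^*}\le-\Gold(x)+2L\kappa^{-50}$. The two exceptional events add at most $2Lr(e^{-3\sqrt\kappa}+\kappa^{-50})\le r\epsilon/500$ to the sum of \eqref{eq:step}.

Initially $\Phi\le F(x)+r\epsilon/50$. If the stopping rule fires, the second term of the final $\Phi$ is at least $128r\ell L/T^2\ge r\epsilon$. Let $N$ be the number of steps taken. Optional stopping gives
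\[
\E F(x^+)\le F(x)-\E\big[hN\Gold(x)+r\epsilon\,\mathbf 1\{\text{the rule fires}\}\big]+r\epsilon/20 .
\]
If the rule does not fire, then $hN=r$. So the bracket is always at least $r\min\{\Gold(x),\epsilon\}$. \qed

\section{Analysis for the Lower Bound}\label{app:lower}

Notation is reset in this appendix. Vector norms are Euclidean and matrix norms are operator norms unless marked. A subspace is identified with its orthogonal projection. The symbol $o(1)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over protocols.

The workers are Alice and Bob. An object is \emph{public} if the transcript and the shared data determine it. We often use the fact that independent inputs remain independent given the transcript.

Alice holds $A$ and Bob holds $B$, two independent Haar matrices in $SO(d)$. For a unit vector $g$, put $v_0=g$ and $v_j=U_jv_{j-1}$, where $U_j=A$ for odd $j$ and $U_j=B$ for even $j$.

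\begin{lem}[Depth]\label{lem:depth}
There is an absolute constant $C_1$ with the following property. Fix integers $P,s,J\ge1$. The players exchange at most $Pd$ bits. They then receive a fresh, uniformly random unit vector $g$, exchange at most $sd$ further bits, and name a public unit vector $\hat v$. Then
\[\Pr\big(|\ip{\hat v}{v_j}|>2^{-j/2}\text{ for some }j\in[C_1s,J]\big)=o(1).\]
\end{lem}

We first prove Theorem~\ref{thm:lower} from this lemma. The lemma is proved in Appendix~\ref{app:depth}.

\subsection{The Hard Distribution}

Let $k$ be an integer exceeding a large absolute constant. Put
\[
\lambda=1-\tfrac1k,\quad j_0=\lceil k/\log^2k\rceil,\quad s=\lceil k/\log k\rceil,\quad J_1=C_2s,\quad J=\lceil k\log k\rceil,
\]
where $C_2$ is a large absolute integer. Let $U=BA$ and $H=k^2(I-\lambda U)^\top(I-\lambda U)$. Note that $H\succeq I$.

\paragraph{Linear systems.} For $j\ge0$ define
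\[
\tau_j=\max\{0,\min\{j,2j_0-j\}\},\qquad\alpha_j=\sum_{i\le j}\lambda^{j-i}\tau_i,\qquad\beta_j=k^2(\tau_j-\lambda\tau_{j+1}).
\]
Since $\tau_0=0$, we have $H\sum_j\alpha_jU^jg=\sum_j\beta_jU^jg$.

Here $|\beta_j|=\Theta(k^2)$ for $j<2j_0$, and $\beta_j=0$ afterwards. Also $0\le\alpha_j\le j_0^2$, and $\alpha_j=\Theta(j_0^2\lambda^j)$ for $j\ge2j_0$. Hence
\[Y:=\norm\beta_2/\norm\alpha_2=\Theta(\log^3k).\]
The entries of $\alpha$ outside $[J_1,J]$ have norm $O(\log^{-1/2}k)\norm\alpha_2$.

Put $\Lambda=Y^4$ and fix an integer $1\le K\le k^4/\Lambda^2$. Draw independent uniform unit vectors $g_1,\dots,g_{K+1}$. Let $u_{t,j}$ be the approximation of $U^jg_t$ obtained by rounding to a fixed $k^{-30}$-net of the sphere after each multiplication by $A$ or $B$. The players can compute one such multiplication with $O(d\log k)$ bits. Define the unit vectors
\[
y_t\ \propto\ \sum_{j<2j_0}\beta_ju_{t,j},\qquad x_t^*\ \propto\ \sum_{J_1\le j\le J}\alpha_ju_{t,j}.
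\]
Since $U$ is Haar, any fixed number of the vectors $U^jg_t$ are asymptotically orthonormal. So with probability $1-o(1)$,
\begin{equation}\label{eq:solve}
\norm{YH^{-1}y_t-x_t^*}\le C\log^{-1/2}k\qquad\text{for all }t .
\end{equation}
Thus $y_t$ is cheap to compute, while the solution of its system lies deep in the Krylov sequence.

\paragraph{Cells.} Let $N=d^2$ and $m=\lceil100\log d\rceil$. For each $(t,i)\in[K]\times[N]$:
\begin{itemize}
\item Alice holds a unit \emph{tag} $a_{t,i}\in\R^m$ and a matrix $O_{t,i}\in SO(d)$;
\item Bob holds a unit tag $a'_{t,i}\in\R^m$ and a unit vector $b_{t,i}\in\R^d$.
\end{itemize}
All are initially independent and uniform. Draw uniform indices $i_1,\dots,i_K\in[N]$.

To \emph{plant cell $t$}, draw a fresh uniform tag $a$ and rotation $O$. Overwrite Alice's entry at $(t,i_t)$ by $(a,O)$ and Bob's by $(a,Oy_{t+1})$. Whatever $y_{t+1}$ is, each of these two entries alone has its original law. Bob also receives $y_1$.

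\paragraph{The table.} Bob holds a $d\times d$ matrix $\Gamma$ with independent $N(0,1/d)$ entries. Let $\rho=e^{-7}$, and call the points of $\frac\rho{\sqrt d}\mathbb Z^d$ \emph{sites}. Alice holds a table in which each site is independently occupied with probability $e^{-5d}$. An occupied site has a uniform label in $[K]\times[N]$.

Let $z_t$ be the site nearest to $\Gamma x_t^*$, so that $\norm{z_t-\Gamma x_t^*}\le\rho/2$. To \emph{plant site $t$}, make $z_t$ occupied with label $(t,i_t)$. An occupied site is \emph{isolated} if no other occupied site lies within distance $6\rho$.

In the hard distribution, all $K$ cells and all $K$ sites are planted. The players are not told where. An instance is \emph{good} if:
\begin{itemize}
\item \eqref{eq:solve} holds and $\norm\Gamma\le3$;
\item the sites $z_t$ are distinct and isolated;
\item $\norm{a_{t,i}-a'_{t,i}}\ge1$ whenever $i\ne i_t$.
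\end{itemize}
An instance is good with probability $1-o(1)$. Indeed, at most $e^{4d}$ sites lie within $6\rho$ of a given site. The vectors $\Gamma x_t^*$ are nearly orthonormal. Two independent tags are within distance $1$ with probability at most $e^{-m/8}$.

\subsection{The Hard Objective}

The variables are $x,x',q,w\in\R^d$ and $c_t,p_t,p_t'\in\R^m$ for $t\in[K]$. The total dimension is at most $5d$ for large $d$. Fix codewords $e_1,\dots,e_N\in\R^m$ of norm $12$, at pairwise distance at least $12$. We use the following functions.
\begin{itemize}
\item $\chi_{a,b}$ is a smooth cutoff. It equals $1$ on $[0,a]$, equals $0$ on $[b,\infty)$, and has negative derivative in between.
\item $h(v)=\sqrt{1+\norm v^2}-1$.
\item $Q(v)=\norm v^2$ for $\norm v\le1$, and $Q(v)=2\norm v-1$ otherwise.
\item $\sigma_R(v)=R\sigma(v/R)$. Here $\sigma$ is a smooth radial $1$-Lipschitz map that fixes the unit ball, has norm at most $2$, and has second derivative $O(1)$.
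\end{itemize}

The variable $c_t$ selects a cell. Define $a_t(c)=\sum_i\chi_{4,5}(\norm{c-e_i})a_{t,i}$, and define $a_t'(c)$, $O_t(c)$ and $b_t(c)$ in the same way. Next let
\[
M_t=\chi_{1/3,2/3}(\norm{p_t-p_t'}),\qquad\theta_t=\frac\pi2M_t\sum_i\chi_{1,2}(\norm{c_t-e_i}),\qquad\omega_t=\sin^2\theta_t\prod_{t'>t}\cos^2\theta_{t'},
\]
with $\theta_0=\pi/2$. The weights $\omega_t$ sum to one. They pick out the last selected cell whose two reported tags agree. Put
\[
\bar O=\omega_0I+\sum_{t\ge1}\omega_tO_t(c_t),\qquad\bar b=\omega_0y_1+\sum_{t\ge1}\omega_tb_t(c_t).
\]
Finally, let $\mathrm{lab}_t(w)=\sum\chi_{2\rho,3\rho}(\norm{w-z})\,e_i$, summed over the isolated sites $z$ with a label of the form $(t,i)$.

The objective is $f=f_A+f_B$, where
\begin{align*}
f_A={}&k^2Q(x'-\lambda Ax)-Y\ip{\bar O\sigma_{5Y}(x)}{\sigma_2(q)}+\Lambda\sum_th(p_t-a_t(c_t))\\
&+\mu\sum_th(c_t-\mathrm{lab}_t(w))-Y^3\sum_{t,i}M_t\,\chi_{1/2,3}(\norm{c_t-e_i}),\\
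f_B={}&k^2Q(x'-B^\top x)+\Lambda h(q-\bar b)+\Lambda h(w-\Gamma x)+\Lambda\sum_th(p_t'-a_t'(c_t)).
\end{align*}
Each function depends only on its owner's data. We call everything except the two $Q$ terms the \emph{soft part}.

\begin{lem}\label{lem:landscape}
There are absolute constants $\mu,\varepsilon>0$ and a radius $\delta_0=c/\Lambda$ such that, on every good instance:
\begin{enumerate}
\item[(a)] $f_A$ and $f_B$ are $Ck^2$-Lipschitz, and $f(0)-\inf f\le C\Lambda K$;
\item[(b)] at every $(\delta_0,\varepsilon/2)$-stationary point, $\norm{c_K-e_{i_K}}<2$.
\end{enumerate}
\end{lem}

\begin{proof}
We choose $\mu$ small, then $\varepsilon\ll\mu$, and then $k$ large.

\emph{Regularity.} Let $\Theta=\bigotimes_t(\cos\theta_t,\sin\theta_t)$. The weights $\omega_t$ are the squared norms of mutually orthogonal projections of $\Theta$. Along any curve, $\norm{\dot\Theta}=\norm{\dot\theta}$ and $\norm{\ddot\Theta}\le2\norm{\dot\theta}^2+\norm{\ddot\theta}$. Hence $\bar O$ and $\bar b$ have first and second derivatives $O(1)$, independently of $K$.

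Locally, at most one $\mathrm{lab}_t$ depends on $w$. The other sums separate over $t$. So the soft part is $C\Lambda\sqrt K$-Lipschitz, and its gradient is $C\Lambda$-Lipschitz. Also $f(0)\le C\Lambda$ and $f\ge-40Y^2-Y^3K$. This proves (a).

\emph{From Goldstein stationarity to a small gradient.} Suppose an average of gradients over a ball of radius $\delta_0$ has norm at most $\varepsilon/2$. The linear map $(x,x')\mapsto(x'-\lambda Ax,\ x'-B^\top x)$ has an inverse of norm at most $3k$.

If one of these two residuals had norm at least $1/2$ at the center, the corresponding average of $\nabla Q$ would have norm at least $1/2$. The $Q$ terms would then contribute a vector of norm at least $k/6$. This is impossible, because the soft gradient in $(x,x')$ has norm at most $4Y+3\Lambda$.

So both $Q$ terms are quadratic on the ball, and their average gradient equals their gradient at the mean point. The soft gradient varies by at most $C\Lambda\delta_0\le\varepsilon/2$ on the ball. Thus $\norm{\nabla f}\le\varepsilon$ at the mean point. We work at that point from now on.

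\emph{The linear system is solved.} The derivatives in $w$ and $q$ give
\[\Lambda\norm{w-\Gamma x}\le C(\mu+\varepsilon),\qquad\norm{q-\bar b}\le CY^2/\Lambda .\]
For the two quadratic terms, $\nabla_x+\frac12(\lambda A+B^\top)^\top\nabla_{x'}$ equals $Hx$. Therefore
\[\norm{Hx-Y\,D\sigma_{5Y}(x)^\top\bar O^\top\sigma_2(q)}\le C(\mu+\varepsilon).\]
Since $H\succeq I$, we get $\norm x<5Y$. So both maps $\sigma$ act as the identity here, and
\begin{equation}\label{eq:x}
\norm{x-YH^{-1}\bar O^\top\bar b}\le C(\mu+\varepsilon+1/Y).
\end{equation}

\emph{The tags are reported correctly.} The derivative in $p_t$ gives $\norm{p_t-a_t(c_t)}\le CY^3/\Lambda\le1/10$. The same holds for $p_t'$.

If $\norm{c_t-e_i}<4$ for some $i$, then $M_t$ is locally constant. It equals $1$ if $i=i_t$ and $0$ otherwise. If there is no such $i$, then $f$ does not depend on $M_t$ locally.

In both cases only the penalties contribute to the derivatives in $p_t$ and $p_t'$. Thus $\Lambda\norm{\nabla h(p_t-a_t(c_t))}\le\varepsilon$, and likewise for $p_t'$. These penalties therefore contribute $O(\varepsilon)$ to $\nabla_{c_t}f$.

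\emph{The last stage is reached.} Suppose $1\le\norm{c_t-e_{i_t}}\le2$. The last term of $f_A$ then contributes a vector of norm at least $cY^3$ to $\nabla_{c_t}f$, while all other terms contribute $O(Y^2)$. This is impossible. Hence each $\theta_t$ is locally constant. It equals $\pi/2$ if $\norm{c_t-e_{i_t}}<1$, and otherwise it equals $0$ and $\norm{c_t-e_{i_t}}>2$.

Let $t\ge0$ be the largest index with $\theta_t=\pi/2$, and suppose $t<K$. Then $\bar O^\top\bar b=y_{t+1}$. By \eqref{eq:solve} and \eqref{eq:x}, $\norm{w-z_{t+1}}<2\rho$. So $\mathrm{lab}_{t+1}(w)=e_{i_{t+1}}$.

Differentiate in $c_{t+1}$, in the direction pointing away from $e_{i_{t+1}}$. The label term contributes at least $\mu/2$. The last term of $f_A$ contributes a nonnegative amount. The remaining terms contribute $O(\varepsilon)$. This contradicts $\norm{\nabla f}\le\varepsilon$, so $t=K$. The center is within $\delta_0<1$ of the mean point, which proves (b).
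\end{proof}

\subsection{The Last Index Is Hard to Find}

\begin{lem}\label{lem:index}
Under the hard distribution, a deterministic protocol of at most $Ksd$ bits names $i_K$ with probability at most $Ck^{-10}+o(1)$.
\end{lem}

\begin{proof}
The \emph{secrets} are $A,B,\Gamma$, all $g_t$ and $i_t$, and the values drawn for the planted cells. We consider several worlds, in all of which the secrets have the same law.
\begin{itemize}
\item In $\mathcal W_t$, all cells are planted, but only sites $1,\dots,t$ are planted. The hard distribution is $\mathcal W_K$.
\item The world $\mathcal W_{t-1}^-$ is $\mathcal W_{t-1}$ with cell $t$ left unplanted.
\end{itemize}
In every world, the two inputs are independent given the secrets. All total variation distances below are between joint laws of the secrets and the transcript $\Pi$.

\emph{Step 1: $\mathcal W_{t-1}$ and $\mathcal W_{t-1}^-$ are at distance $o(1)$.} Condition on all secrets other than $i_t$ and the planted values of cell $t$. The likelihood ratio of the transcript is a product $R_AR_B$. Here $R_A$ is the posterior density of Alice's entry $(t,i_t)$ relative to its prior, evaluated at her planted value. The factor $R_B$ is defined in the same way.

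In $\mathcal W_{t-1}^-$, the pair formed by $i_t$ and Alice's planted value is uniform and independent of $\Pi$. Her $N$ entries are independent, so their mutual informations with $\Pi$ sum to at most $Ksd$. Pinsker's inequality gives $\E|R_A-1|\le\sqrt{2Ksd/N}=o(1)$. The same holds for $R_B$. So $R_AR_B\to1$ in probability, which proves the claim.

Let $E_t$ be the distance between $\mathcal W_t$ and $\mathcal W_{t-1}$ when only the first $tsd$ bits are recorded. Put $E_0=0$. The remaining steps show that
\begin{equation}\label{eq:rec}
E_t\le E_{t-1}+Ck^{-14}+o(1).
\end{equation}
This proves the lemma, because $K\le k^4$ and $i_K$ is independent of $\Pi$ in $\mathcal W_{K-1}^-$.

\emph{Step 2: Alice affects only a short list of sites.} Let $Z$ consist of all indices, all planted cell values, $y_1$, and $z_1,\dots,z_{t-1}$. In $\mathcal W_{t-1}$, the posterior of the table given the secrets and $\Pi$ depends only on $(A,Z,\Pi)$.

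Let $p_0=e^{-5d}/(KN)$. Let $R(z)$ be the posterior probability that site $z$ has label $(t,i_t)$, divided by $p_0$. Unless $z_t$ was already planted, the likelihood ratio of $\mathcal W_t$ to $\mathcal W_{t-1}$ is $R(z_t)$. Define
\[\mathcal L=\{z:R(z)<1-1/d\}\cup\{z_1,\dots,z_{t-1}\}.\]
Each unplanted site in $\mathcal L$ has posterior divergence at least $cp_0/d^2$ from its prior. These divergences sum to at most $Ksd$ in expectation. So $|\mathcal L|\le e^{6d}$ with probability $1-o(1)$. Redefine $\mathcal L$ to be empty when it is larger. Then
\[E_t\le\Pr_{\mathcal W_{t-1}}(z_t\in\mathcal L)+o(1).\]

\emph{Step 3: simulation.} We build a protocol in which Alice starts with only $A$, and Bob with only $(B,\Gamma)$. To \emph{play a world} means that the speaker samples each bit from its conditional law in that world, given the secrets and the earlier bits. This requires only the speaker's own matrices and the planted data used in that world.

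In the first phase, the players draw the indices, the planted tags and rotations, and all $g_{t'}$ with $t'\ne t$ from shared randomness. They compute the corresponding $y_{t'}$ and $x^*_{t'}$. Bob announces $z_1,\dots,z_{t-1}$, with $O(d)$ bits each; he aborts if $\norm\Gamma>3$. If $t\ge2$, they then play the first $(t-1)sd$ bits of $\mathcal W_{t-2}^-$. That world does not use $g_t$.

In the second phase, they receive $g_t$ and compute $y_t$. This costs $O(j_0d\log k)=O(sd)$ bits. They then play the next $sd$ bits of $\mathcal W_{t-1}$.

By Step 1 and the definition of $E_{t-1}$, the resulting law is within $E_{t-1}+o(1)$ of $\mathcal W_{t-1}$. Let $\Pi'$ be the full transcript of the simulation together with the shared data. At most $k^6d$ bits are sent in total.

\emph{Step 4: the target avoids the list.} Let $\Sigma=\E[x_t^*x_t^{*\top}\mid B,\Pi']$. Bob could announce a top eigenvector of $\Sigma$ to accuracy $k^{-20}$, using $O(d\log k)$ more bits. The second phase would still have $O(sd)$ bits.

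With probability $1-o(1)$, the vector $x_t^*$ is within $k^{-20}$ of a combination, with bounded coefficients, of the vectors $U^jg_t$ for $J_1\le j\le J$. Choose $C_2$ large. Lemma~\ref{lem:depth} then gives
\[\E\norm\Sigma\le C(2^{-J_1}+k^{-20})^2+o(1).\]
Hence $\norm\Sigma\le k^{-20}$, except with probability $Ck^{-20}+o(1)$.

Given $(B,\Pi')$, the matrix $\Gamma$ is independent of $A$, while $x_t^*$ and $\mathcal L$ are functions of $A$. Let $D$ be the divergence of the law of $\Gamma x_t^*$, given $(A,B,\Pi')$, from $N(0,I/d)$. By Lemma~\ref{lem:bl},
\[\E\big[D\,\mathbf 1\{\norm\Sigma\le k^{-20}\}\big]\le k^{-20}I(\Gamma;\Pi'\mid B)\le k^{-14}d .\]
The points that round to a given site have $N(0,I/d)$-measure at most $\rho^d$. Those that round into $\mathcal L$ therefore have measure at most $e^{-d}$. By data processing, $\Pr(z_t\in\mathcal L\mid A,B,\Pi')\le(D+1)/d$. Taking expectations proves \eqref{eq:rec}.
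\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the block dimension to be one fifth of the dimension in the theorem, rounded down, and ignore the unused coordinates. Give the workers $2f_A$ and $2f_B$, rescaled by
\[\varphi\ \mapsto\ \frac{2\epsilon\delta}{\varepsilon\delta_0}\,\varphi\Big(\frac{\delta_0}\delta\,\cdot\Big).\]
By Lemma~\ref{lem:landscape}(a), good instances have Lipschitz constant at most $Ck^2\epsilon$ and gap at most $C\Lambda^2K\delta\epsilon$.

Choose $k=\lfloor c\sqrt\kappa\rfloor$ and $K=\lfloor c'\Delta/(\delta\epsilon\Lambda^2)\rfloor$, where $c'$ is small relative to $c$. Since $\Lambda^2=\Theta(\log^{24}k)$, the hypotheses give $1\le K\le k^4/\Lambda^2$. Good instances then satisfy the assumptions of the theorem.

Suppose a protocol uses at most $Ksd/2$ bits. The worker who knows the output announces the codeword nearest to its block $c_K$, using $O(\log d)$ bits. By Lemma~\ref{lem:landscape}(b), this names $i_K$ with probability at least $1/2-o(1)$. Fixing the coins contradicts Lemma~\ref{lem:index} for large $d$.

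Finally, $Ks\ge c\Delta\sqrt\kappa/(\delta\epsilon\log^{25}\kappa)$. For each $k$ there are finitely many possible $K$, so $d_0$ depends only on $\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:depth}}\label{app:depth}

We first record two consequences of concentration. Let $\Pi$ be the transcript of a deterministic protocol on $(A,B)$ with at most $bd$ bits, where $b\ge1$.

Suppose each transcript $\pi$ is assigned a seminorm $N_\pi\le\ell_\pi\norm\cdot_F$ whose Haar mean is $o(1)$. Lemma~\ref{lem:conc} and a union bound over the transcripts show that, for $V\in\{A,B\}$,
\begin{equation}\label{eq:conc}
N_\Pi(V)\le C\ell_\Pi\sqrt b+o(1)\qquad\text{with probability at least }1-e^{-d}.
\end{equation}
In particular, a public subspace $S$ of bounded dimension satisfies
\begin{equation}\label{eq:energy}
\mathrm{En}(S):=\norm{SAS}_F^2+\norm{SBS}_F^2\le C_0b\qquad\text{with probability }1-o(1),
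\end{equation}
where $C_0$ is absolute.

The second consequence is that a public subspace can be enlarged so that whatever leaves it does not return.

\begin{lem}[Closure]\label{lem:closure}
For all $b,J,D_0$ and $\zeta>0$, there is $D$ such that the following holds for large $d$. Every public subspace of dimension at most $D_0$ lies in a public subspace $S$ of dimension at most $D$ such that, with probability at least $1-\zeta$,
\[\norm{Sv_j-SU_jSv_{j-1}}\le\zeta\qquad\text{for all unit }g\in S\text{ and all }j\in[J].\]
\end{lem}

\begin{proof}
\emph{Spread-out vectors stay spread out.} Let $\xi$ be a function of $(A,\Pi)$ with $\norm\xi\le1$. Define $\psi=\E\norm{\E[\xi\xi^\top\mid\Pi]}$. Then $\E\ip z\xi^2\le\psi$ for every public unit vector $z$.

Fix $\eta\in(0,1/2)$. Let Alice announce a vector $\tilde\xi$ in the unit ball within $\sqrt\eta$ of $\xi$. This takes $O(d\log(1/\eta))$ bits. Bob now knows $B\tilde\xi$. Let $\psi'$ be the analogue of $\psi$ for this vector and the longer transcript. Let $z(\Pi,\tilde\xi)$ be a top eigenvector of its conditional second moment.

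Define
\[N_\pi(V)^2=\E\big[\ip{z(\pi,\tilde\xi)}{V\tilde\xi}^2\mid\Pi=\pi\big].\]
Since $\tilde\xi$ and $B$ are independent given $\Pi$, we have $\psi'=\E N_\Pi(B)^2$. The Haar mean of $N_\pi^2$ is at most $1/d$. We may take $\ell_\pi^2=\norm{\E[\tilde\xi\tilde\xi^\top\mid\pi]}$, and then $\E\ell_\Pi^2\le2\psi+2\eta$. So \eqref{eq:conc} gives
\[\psi'\le Cb(\psi+\eta)+o(1).\]

Suppose $\psi\le\eta$, and iterate with the roles alternating. Let $W$ be an alternating product of at most $J$ factors, in which $B$ is applied first if $W\ne I$. For every public unit vector $z$,
\begin{equation}\label{eq:spread}
\E\ip z{W\xi}^2\le\eta\,\big(Cb+CJ\log(1/\eta)\big)^{J+2}+o(1).
\end{equation}
The first term tends to zero with $\eta$. The same holds with $A$ and $B$ exchanged. These announcements serve only to prove \eqref{eq:spread}; they are not added to the protocol.

\emph{Choice of $S$.} Fix $\zeta'>0$ and let $S_0$ be the given subspace. Obtain $S_{l+1}$ from $S_l$ by adding the eigenspaces of $\E[AS_lA^\top+BS_lB^\top\mid\Pi]$ with eigenvalue above $\eta_l$. This adds at most $2\dim S_l/\eta_l$ dimensions.

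For a public unit vector $z\in S_l$ and $V\in\{A,B\}$, the vector $(I-S_{l+1})Vz$ has $\psi\le\eta_l$. Choose $\eta_l$ small in terms of the deterministic bound on $\dim S_l$. Summing \eqref{eq:spread} over pairs of basis vectors gives
\[\E\norm{S_lW(I-S_{l+1})VS_l}_F^2\le\zeta'\]
whenever $WV$ is an alternating product of at most $J$ factors.

The blocks $(S_{l+1}-S_l)VS_l$ are mutually orthogonal in the Frobenius inner product. By \eqref{eq:energy}, there is an index $l\le2C_0b/\zeta'$ at which this block has expected squared norm at most $\zeta'$, for both choices of $V$. Take $S=S_l$. Then
\[\E\norm{SW(I-S)VS}^2\le4\zeta'.\]
If $\zeta'$ is small enough, all these norms are at most $\zeta/(2J)$ with probability at least $1-\zeta$.

Write $T_j=SU_jS$. For $g\in S$,
\[
v_j=T_j\cdots T_1g+\sum_{i=1}^jU_j\cdots U_{i+1}(I-S)U_iS\,T_{i-1}\cdots T_1g .
\]
So $\norm{Sv_j-T_j\cdots T_1g}\le\zeta/2$. Applying this at $j$ and at $j-1$ proves the lemma.
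\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Call the event in the lemma a \emph{success}. Fix the coins so as to maximize its probability $p$. Run the first phase once, and run the second phase $P$ times with independent vectors $g$. By Jensen's inequality, all runs succeed with probability at least $p^P$. We show that this is $o(1)$.

Put $b=3Ps$ and $R=\lceil100C_0b\rceil$, and fix $0<\zeta\le2^{-J-1}$. We maintain a growing public subspace $S$, initially zero. It will be enlarged at most $R+2P+1$ times. Each time we add at most two vectors and possibly apply Lemma~\ref{lem:closure}. Let $D$ be the resulting bound on $\dim S$. It does not depend on $d$.

\emph{Extra announcements.} Call Alice \emph{exposed} if some subspace $X\perp S$ of dimension at most $D$ satisfies
\[\Pr(\norm{XAX}>1/8\mid\text{current transcript})>\zeta.\]
Define the same notion for Bob. For large $d$, nobody is exposed at the start.

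After every bit, and for as long as Alice is exposed, she takes such an $X$ and announces whether $\norm{XAX}>1/8$. If it is, we have a \emph{checkpoint}. She then names unit vectors $z,z'$ from a fixed net of $X$ with $\ip{z'}{Az}>1/10$. We add them to $S$ and apply Lemma~\ref{lem:closure}. Bob behaves in the same way.

At the start of each run we add $g$ to $S$. At its end we add $\hat v$ and apply Lemma~\ref{lem:closure}.

A player's posterior changes only when that player speaks. Enlarging $S$ cannot cause exposure. Therefore, \emph{at every moment at least one player is not exposed}.

Abort if there are more than $R$ checkpoints or more than $(R+1)/\zeta^2$ announcements. The extra communication is then bounded independently of $d$, so the total is at most $bd$ bits.

Each checkpoint raises $\mathrm{En}(S)$ by more than $1/100$. By \eqref{eq:energy}, the first limit is exceeded with probability $o(1)$. Each announcement is a checkpoint with conditional probability above $\zeta$. By Markov's inequality, the second limit is exceeded with probability at most $\zeta$.

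\emph{One enlargement gains bounded depth.} Within a run, let
\[\Psi(S)=\max_{0\le j\le J}2^j\norm{Sv_j}\ \ge1 .\]
The vector $g$ is independent of $A$, $B$ and the earlier subspace. Also $\ip g{v_j}\to0$ in probability for $j\ge1$, by \eqref{eq:spread} for the empty protocol with $\xi=Ag$. So just after $g$ is added, $\Psi\le2$ with probability $1-o(1)$.

Consider a later enlargement from $S$ to $S'$ in the same run, and let $X=S'-S$. One player is not exposed with respect to $S$, and $X$ is public. So, except with probability $2\zeta$, the conclusion of Lemma~\ref{lem:closure} holds for $S'$ and
\[\min\{\norm{XAX},\norm{XBX}\}\le1/8.\]

Put $n_j=\norm{Sv_j}$ and $q_j=\norm{Xv_j}$. Then $q_0=0$, and Lemma~\ref{lem:closure} gives
\[q_j\le\norm{XU_jX}\,q_{j-1}+n_{j-1}+\zeta .\]
The matrices alternate, so for $j\ge2$,
\[q_j\le\tfrac18q_{j-2}+n_{j-1}+n_{j-2}+2\zeta .\]
Multiplying by $2^j$ and maximizing over $j$ gives $\max_j2^jq_j\le14\Psi(S)$. Hence $\Psi(S')\le16\Psi(S)$.

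\emph{Counting.} Exclude all the exceptional events above. Their total probability is $O((R+P)\zeta)+o(1)$. A run with $R'$ checkpoints then ends with
\[|\ip{\hat v}{v_j}|\le2\cdot16^{R'+1}\,2^{-j}\qquad\text{for all }j\le J.\]
So a successful run has $R'\ge(C_1s-10)/8$. If $C_1$ is large, $P$ successful runs need more than $R=\lceil300C_0Ps\rceil$ checkpoints, which we have excluded.

Thus $p^P\le O((R+P)\zeta)+o(1)$. Since $\zeta$ can be arbitrarily small, $p=o(1)$.
\end{proof}

\subsection{Technical Lemmas}

\begin{lem}[Concentration on $SO(d)$; see \cite{meckes}, Chapter 5]\label{lem:conc}
Let $V$ be Haar in $SO(d)$ with $d\ge3$, and let $N$ be $1$-Lipschitz in the Frobenius norm. Then $\Pr(N(V)\ge\E N(V)+t)\le e^{-cdt^2}$ for all $t>0$.
\end{lem}

\begin{lem}[Entropic geometric Brascamp--Lieb inequality; see \cite{cce}]\label{lem:bl}
Let $\Gamma_0$ have independent $N(0,1/d)$ entries, and let $\Gamma$ be any random $d\times d$ matrix. Let $\nu$ be a distribution on unit vectors with second moment $\Sigma$. Then
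\[\int\KL(\Gamma x\,\|\,\Gamma_0x)\,\nu(\mathrm dx)\le\norm\Sigma\,\KL(\Gamma\,\|\,\Gamma_0),\]
where $\KL$ denotes the divergence between the laws.
\end{lem}

This is the Gaussian inequality for the orthogonal projections $\Gamma\mapsto\Gamma xx^\top$, whose average is at most $\norm\Sigma$ times the identity.

\end{document}
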